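\documentclass[conference,10pt,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\usepackage[vlined,ruled,linesnumbered]{algorithm2e}
\SetKwInput{KwData}{Input}
\SetKwInput{KwResult}{Output}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\problembox}[2]{\begin{center}\fbox{\parbox{0.95\columnwidth}{{\centering\scshape #1\par}\smallskip #2}}\end{center}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\vv}[1]{\mathbf{#1}}
\newcommand{\NP}{\mathrm{NP}}
\newcommand{\RP}{\mathrm{RP}}
\newcommand{\Er}{E_{\mathrm{r}}}
\newcommand{\Pe}{P_{\mathrm{e}}}
\newcommand{\KL}{D_{\mathrm{KL}}}

\begin{document}

\title{On the Complexity of Blind Code Detection for Fixed Codes and for Random Observations}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\textsc{Minimum Distance Code Detection} (MDCD) asks which of $\ell$ binary linear codes is closest to $N$ observed words. It is known to be NP-hard when an adversary picks both the codes and the words. We strengthen this result for all fixed $\ell\ge2$ and $N\ge1$, and we also treat \textsc{Maximum Likelihood Code Detection} (MLCD) on a binary symmetric channel with fixed rational crossover probability in $(0,1/2)$. First, MDCD is $\Theta_2^p$-complete and MLCD is PP-complete, even for fixed sequences of asymptotically good LDPC codes. Second, if the codes are worst-case but the words come from the channel, no polynomial-time algorithm solves either problem with probability $1/\ell+\varepsilon$, unless $\NP=\RP$. Third, consider the detection error conditioned on the transmitted codewords determining the code. Unless $\NP=\RP$, no polynomial-time detector keeps this error below $2^{-n^{\varepsilon}}$ on worst-case codes of length $n$, even among codes for which both detection rules essentially attain the random coding exponent.
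\end{abstract}

\section{Introduction}

A receiver in a system with adaptive coding often knows that one of a few channel codes is in use, but not which one. It then has to identify the code from noisy codewords. Two natural rules are to choose the code that is closest to the observations and to choose the code under which they are most likely. These rules define the MDCD and MLCD problems.

Detectors have been designed for particular families, such as LDPC codes~\cite{Xia}, and for general linear codes~\cite{YV,SKY}. On the complexity side, Balatsoukas-Stimming and Filos-Ratsikas~\cite{BF} proved that MDCD with a constant number of candidates is NP-hard under Turing reductions. To our knowledge, this is still the strongest result for that problem. They left open the complexity of MLCD, the complexity for subclasses such as LDPC codes, and the case of a given number $N>1$ of observations. Their reduction also chooses both the codes and the observations. In an application, the codes are set by a standard and the observations are produced by a channel.

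\subsubsection*{Contributions}
We show that either of these two freedoms can be taken away from the reduction.

In Section~\ref{sec:fixed} the codes are fixed in advance. We prove that MDCD is $\Theta_2^p$-complete and that MLCD is PP-complete, and we classify both problems for all bounds on the column and row weights of the parity-check matrices. This answers the questions of~\cite{BF} on MLCD, on LDPC codes, and on $N>1$. MLCD turns out to be PP-complete even for codes that have polynomial-time maximum likelihood decoders.

In Section~\ref{sec:random} the codes are part of the input, but the observations are random channel outputs. Unless $\NP=\RP$, no efficient algorithm for either problem has a constant advantage over random guessing. On the hard instances of that section, the optimal code need not be the transmitted one. Section~\ref{sec:exponent} therefore considers codes on which both rules are exponentially reliable whenever the transmitted codewords determine the code. Under the same assumption, efficient detectors cannot guarantee any positive exponent for this conditional error. Section~\ref{sec:related} discusses earlier hardness results, and Section~\ref{sec:open} lists what remains open.

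\section{Blind Code Detection Background}

\subsection{Binary Linear Codes}
A code of length $n$ is a subspace $C\subseteq\F^n$. We write $|\vv x|$ for the Hamming weight and $\oplus$ for the direct sum of codes. Logarithms are to base two. Throughout the paper, the integers $\ell\ge2$ and $N\ge1$ and the rational number $p\in(0,1/2)$ are arbitrary constants. The channel is the binary symmetric channel BSC$(p)$. Put $\alpha=p/(1-p)$ and $\theta=1-2p$, and define
\begin{equation*}
d(\vv x,C)=\min_{\vv c\in C}|\vv x+\vv c|,\qquad
f(\vv x,C)=\sum_{\vv c\in C}\alpha^{|\vv x+\vv c|}.
\end{equation*}
Over direct sums, $d$ is additive and $f$ is multiplicative. If $\vv H$ is an $r\times n$ parity-check matrix of $C$, then
\begin{equation}\label{eq:fourier}
f(\vv x,C)=\frac{(1+\alpha)^n}{2^{r}}\sum_{\sigma\in\F^r}(-1)^{\langle\sigma\vv H,\vv x\rangle}\,\theta^{|\sigma\vv H|}.
\end{equation}
This is the MacWilliams identity for cosets. It follows by expanding the indicator of $C$ in characters and using $\sum_{\vv e}\alpha^{|\vv e|}(-1)^{\langle\vv h,\vv e\rangle}=(1+\alpha)^n\theta^{|\vv h|}$.

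A code is \emph{$(d_v,d_c)$-sparse} if it is given with a parity-check matrix that has at most $d_v$ ones per column and at most $d_c$ ones per row. A sequence of codes is \emph{asymptotically good} if its rate and its relative minimum distance are bounded away from zero.

\subsection{The Two Detection Problems}
A \emph{list} $\cC=\{C_1,\dots,C_\ell\}$ consists of $\ell$ distinct codes of the same length $n$ and the same dimension, given by generator or parity-check matrices. We use the formulations of~\cite{BF,Val}.

\problembox{Minimum Distance Code Detection (MDCD)}{
\textbf{Input:} A list $\cC$ and observations $\vv x_1,\dots,\vv x_N\in\F^n$.\par
\textbf{Output:} Any $C\in\cC$ that minimizes $\sum_{i}d(\vv x_i,C)$.}

\problembox{Maximum Likelihood Code Detection (MLCD)}{
\textbf{Input:} A list $\cC$ and observations $\vv x_1,\dots,\vv x_N\in\F^n$.\par
\textbf{Output:} Any $C\in\cC$ that maximizes $\prod_{i}f(\vv x_i,C)$.}

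\subsection{Complexity Classes and Known Hard Problems}
The class $\Theta_2^p$ consists of the languages decidable in polynomial time with nonadaptive queries to NP. The class PP is defined by the majority of the paths of a nondeterministic polynomial-time machine. We call a detection problem \emph{complete} for a class if two conditions hold. First, deciding whether a specified candidate is a solution belongs to the class. Second, every language in the class can be mapped in polynomial time to instances with a unique solution, which is $C_1$ on yes-inputs and $C_2$ on no-inputs. Hardness in this sense needs a single call to the solver and does not depend on how ties are broken.

Our reductions use the following results.
\begin{itemize}
\item[(A)] Let $\tau(G)$ be the size of a smallest vertex cover of $G$. Deciding whether $\tau(G_1)\le\tau(G_2)$ is $\Theta_2^p$-complete~\cite{Wag,SV}.
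\item[(B)] Deciding whether a given code has a nonzero word of weight at most a given $w$ is NP-complete~\cite{Vardy}.
\item[(C)] For every constant $\gamma>1$, there is a polynomial-time map from Boolean formulas $\psi$ to triples $(B,\vv y,w)$, with $B\subseteq\F^m$ a code, $\vv y\in\F^m$, and $1\le w\le m$, such that $d(\vv y,B)\le w$ if $\psi$ is satisfiable and $d(\vv y,B)>\gamma w$ otherwise~\cite{ABSS}.
\item[(D)] Statement (C) holds with $\gamma=m^{1-\eta}$ for every fixed $\eta\in(0,1)$. This is a recent theorem of Song, which is stated as Theorem~1.1 and reproved in the preprint~\cite{Gao}.
\end{itemize}
In (C) and (D) we may assume that $m\ge2$ and $\vv y\notin B$, since any other triple is a yes-instance and can be replaced by a fixed one. Only Section~\ref{sec:exponent} uses (D).

\section{The MDCD and MLCD Problems for Fixed Codes}\label{sec:fixed}

In this section we determine the complexity of both problems. We say that hardness holds \emph{for fixed codes} if there is one sequence of lists $\cC_1,\cC_2,\dots$, with $\cC_m$ computable in time polynomial in $m$, from which the reduction takes all of its lists. Apart from the size parameter $m$, only the observations then depend on the input.

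\begin{theorem}\label{thm:exact}
Let the candidates be $(d_v,d_c)$-sparse.
\begin{enumerate}
\item If $d_v\le1$ or $d_c\le2$, then MDCD and MLCD are solvable in polynomial time.
\item If $d_v=2$ and $d_c\ge3$, then MDCD is solvable in polynomial time and MLCD is PP-complete.
\item If $d_v\ge3$ and $d_c\ge3$, or if no sparsity is required, then MDCD is $\Theta_2^p$-complete and MLCD is PP-complete.
\end{enumerate}
Every hardness claim holds for fixed codes. In case 3, these codes can be taken to be asymptotically good.
\end{theorem}

We first turn a comparison of two received words for one code into a detection instance. We then construct codes for which this comparison can express any problem of the class.

\begin{lemma}\label{lem:compare}
From a parity-check matrix $\vv H$ of a code $D\subseteq\F^m$, one can compute in polynomial time a list $\cC$ of $(3,3)$-sparse codes with the following property. Any $\vv y_1,\vv y_2\in\F^m$ can be mapped in polynomial time to $N$ observations such that, for $\{i,j\}=\{1,2\}$:
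\begin{enumerate}
\item if $d(\vv y_i,D)<d(\vv y_j,D)$, then $C_i$ is the unique solution of MDCD;
\item if $f(\vv y_i,D)>f(\vv y_j,D)$, then $C_i$ is the unique solution of MLCD.
\end{enumerate}
One can require that the rates and relative distances be at least an absolute positive constant. Alternatively, if the columns of $\vv H$ have weight at most two, one can require that the codes be $(2,3)$-sparse.
\end{lemma}

\begin{IEEEproof}
\emph{Step 1 (the candidates).} Take $\ell$ blocks of $m+1$ coordinates. Let $C_j$ consist of the words whose $j$th block lies in $D\oplus\{0\}$, the other blocks being unconstrained. These codes are distinct and have the same dimension. Let $\vv x$ have the blocks
\[
(\vv y_1,0),\ (\vv y_2,0),\ (\vv y_1,1),\ \dots,\ (\vv y_1,1).
\]
For $j\le2$ we have $d(\vv x,C_j)=d(\vv y_j,D)$ and $f(\vv x,C_j)=(1+\alpha)^{(\ell-1)(m+1)}f(\vv y_j,D)$. For $j\ge3$ we have $d(\vv x,C_j)=d(\vv x,C_1)+1$ and $f(\vv x,C_j)=\alpha f(\vv x,C_1)$. Thus $N$ copies of $\vv x$ have properties 1 and 2.

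\emph{Step 2 (sparsity).} To \emph{adjoin a pair} to a code is to add two coordinates $u,u'$ that both equal the same linear function of the codeword, and to extend every observation by $(0,1)$. This preserves the dimension and adds exactly one to the distance of every codeword. Adjoining the same number of pairs to each candidate therefore changes neither solution. Unequal numbers can be evened out by pairs that are forced to zero by checks of weight one.

Replace a check $c_1+\dots+c_w=0$ with $w>3$ by
\[
c_1+c_2+u=0,\quad u+u'=0,\quad u'+c_3+\dots+c_w=0,
\]
and repeat until all rows have weight at most three. Old columns keep their weights and new columns have weight two. This proves the $(2,3)$-sparse case.

If a coordinate $c$ lies in $w>3$ checks, adjoin a pair with the checks $c+u=0$ and $u+u'=0$, and substitute $u'$ for $c$ in all but two of the old checks. The columns of $c,u,u'$ now have weights $3,2,w-1$, and we repeat with $u'$. For a matrix with $s$ ones, the two operations together adjoin at most $2s$ pairs and give a $(3,3)$-sparse code.

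\emph{Step 3 (rate and distance).} Spielman~\cite{Spi} constructs in polynomial time asymptotically good codes, for a geometric sequence of message lengths, whose encoders are linear-size circuits of XOR gates of fan-in at most two. To obtain good codes, we do the following between Steps 1 and 2.

Append unconstrained coordinates, observed as $0$, until the length $n_0$ is one of these message lengths, is at least twice the previous length, and exceeds the number of ones in each parity-check matrix. Feed the $n_0$ coordinates to the encoder, in which we let each output have its own gate. Adjoin a pair for every gate, with one check for the gate equation and one for $u=u'$.

The dimension is at least $n_0/2$. A nonzero codeword is nonzero on the first $n_0$ coordinates, so it has weight $\Omega(n_0)$ on the output gates. The length and the number of ones are $O(n_0)$, so the length is still $O(n_0)$ after Step 2.
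\end{IEEEproof}

The next code stores a graph in the received word, following the idea that Bruck and Naor~\cite{BN} used for decoding with preprocessing.

\begin{lemma}\label{lem:cover}
For each $m$ there is a code $D_m$, and for each graph $G$ on $m$ vertices and each $\beta\in\{0,1\}$ there is a word $\vv y(G,\beta)$, both computable in time polynomial in $m$, such that
\[
d(\vv y(G,\beta),D_m)=3\tbinom m2+2\tau(G)+\beta .
\]
\end{lemma}

\begin{IEEEproof}
The codeword of a message $\vv u\in\F^m$ has three parts. The first is two copies of $\vv u$, received as zeros. The second is a constant $0$, received as $\beta$. The third contains, for each pair $\{a,b\}$ of vertices, the seven bits
\[
(u_a,\,u_b,\,u_a+u_b,\,u_a,\,u_b,\,u_a+u_b,\,0).
\]
For a non-edge these bits are received as $0001110$, which is always at distance $3$. For an edge they are received as $1111111$, which is at distance $7$ if $u_a=u_b=0$ and at distance $3$ otherwise.

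The total distance is $3\binom m2+\beta+2|\vv u|+4k$, where $k$ edges are not covered by the support of $\vv u$. Since $|\vv u|+k\ge\tau(G)$, a smallest vertex cover attains the minimum.
\end{IEEEproof}

For MLCD we use the cycle code of a graph, for which \eqref{eq:fourier} is a signed Ising partition function. Order relations can be imposed through ferromagnetic edges, as in~\cite{GJ}. In our construction, the signs supplied by the received word then select a polynomial.

\begin{lemma}\label{lem:cycle}
For each $m$ there is a code $D'_m$ with a parity-check matrix of column weight at most two, computable in time polynomial in $m$, such that the following holds for all large $m$. Every polynomial $g:\F^m\to\F$ of degree at most three with
\[
W(g)=\sum_{\vv u\in\F^m}(-1)^{g(\vv u)}\ne0
\]
can be mapped in polynomial time to words $\vv y_1,\vv y_2$ for which $f(\vv y_1,D'_m)-f(\vv y_2,D'_m)$ has the sign of $W(g)$.
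\end{lemma}

\begin{IEEEproof}
Take vertices $\bot,\top,1,\dots,m$, and two vertices $z_M,z'_M$ for each $M\subseteq\{1,\dots,m\}$ with $0\le|M|\le3$. Let $\nu$ be the number of vertices and put $t=\nu^2$. Consider the relations $z'_M\preceq z_M$ and $z_M\preceq a$ for $a\in M$, and let $\rho$ be their number. For each relation $v\preceq v'$, add $t$ parallel copies of each edge of the path $\bot,v,v',\top$.

Let $\vv H$ be the vertex-edge incidence matrix without the row of $\bot$, and let $D'_m$ be its kernel. The graph is connected, so $\vv H$ has full row rank. Hence every set of vertices other than $\bot$ is the syndrome of a word, which Gaussian elimination finds.

Write $g$ as a sum of distinct monomials $u_M=\prod_{a\in M}u_a$. Let $T$ contain every $z_M$, and those $z'_M$ for which $u_M$ does not occur in $g$. Choose $\vv y_1$ with syndrome $T$ and $\vv y_2$ with syndrome $T\cup\{\top\}$.

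In \eqref{eq:fourier}, view $\sigma$ as a labeling of the vertices with $\sigma_\bot=0$. Then $|\sigma\vv H|$ is the number of edges whose ends have different labels. The terms with $\sigma_\top=0$ cancel in the difference of the two likelihoods. If $\sigma_\top=1$, the path $\bot,v,v',\top$ has one such edge when $\sigma_v\le\sigma_{v'}$, and three otherwise. Let $k(\sigma)$ count the relations that $\sigma$ violates. The difference is then a positive multiple of
\[
\theta^{t\rho}\sum_{\sigma:\,\sigma_\top=1}(-1)^{\sum_{v\in T}\sigma_v}\,\theta^{2tk(\sigma)}.
\]

The terms with $k(\sigma)>0$ contribute at most $2^\nu\theta^{2\nu^2}$ to the sum in absolute value, which is less than $1$ for large $m$. To evaluate the other terms, fix $\vv u=(\sigma_1,\dots,\sigma_m)$. The remaining sum factors over the sets $M$. The labels $(0,0)$ on $(z_M,z'_M)$ contribute $1$. The labels $(1,0)$ and $(1,1)$ are allowed exactly when $u_M=1$. Together they contribute $-2$ if $u_M$ occurs in $g$, and $0$ otherwise. The product over $M$ is thus $(-1)^{g(\vv u)}$. So the terms with $k(\sigma)=0$ add up to the nonzero integer $W(g)$, which determines the sign.
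\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exact}]
We begin with the upper bounds. In case 1, each candidate is a direct sum of single parity-check codes, repetition codes, zero coordinates, and unconstrained coordinates. For these summands, $d$ and $f$ are computed directly or by \eqref{eq:fourier}.

If $d_v=2$, append the sum of all rows to the parity-check matrix. Its nonzero columns then form the incidence matrix of a multigraph. Computing $d(\vv x,C)$ becomes a minimum $T$-join problem, which is solvable in polynomial time~\cite{EJ}.

In general, the NP queries ``$d(\vv x_i,C_j)\le w$?'' for all $i,j$ and $w\le n$ determine the solutions of MDCD, which gives membership in $\Theta_2^p$. If $\alpha=a/b$ with positive integers $a,b$, then $b^{nN}\prod_if(\vv x_i,C)$ is a \#P function. Comparing two candidates is therefore in PP. Since PP is closed under intersection~\cite{BRS}, so is deciding whether a candidate solves MLCD.

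For the hardness of MDCD, take an instance $(G_1,G_2)$ of (A) and add isolated vertices until both graphs have $m$ vertices. By Lemma~\ref{lem:cover}, the word $\vv y(G_1,0)$ is strictly closer to $D_m$ than $\vv y(G_2,1)$ if $\tau(G_1)\le\tau(G_2)$, and strictly farther otherwise. Now apply Lemma~\ref{lem:compare}.

An input of a language in PP gives a circuit of NAND gates that accepts more than half of its assignments on a yes-input, and fewer than half on a no-input. We pass to a cubic polynomial in the standard way (cf.~\cite{EK}). Introduce a variable for each input and each gate, write the $i$th gate equation as $g_i=0$ with $g_i$ quadratic, and put $g=1+u_{\mathrm{out}}+\sum_i\lambda_ig_i$ with new variables $\lambda_i$. Summing over the $\lambda_i$ shows that $W(g)$ is a power of two times the number of accepted assignments minus the number of rejected ones. Unused variables make $m$ as large as needed without changing the sign. Now apply Lemmas~\ref{lem:cycle} and~\ref{lem:compare}.

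In both reductions the list depends only on $m$.
\end{IEEEproof}

It follows that unlimited preprocessing of the codes cannot produce polynomial-size circuits for either problem, unless $\NP\subseteq\mathrm{P/poly}$. By Toda's theorem~\cite{Toda}, even an NP oracle does not make MLCD tractable, unless the polynomial hierarchy collapses.

\section{The MDCD and MLCD Problems for Random Observations}\label{sec:random}

The observations used so far are far from typical channel outputs. We now let $\vv x_i=\vv c_i+\vv e_i$, where the $\vv c_i$ are uniform codewords of $C_1$, the $\vv e_i$ are BSC$(p)$ noise vectors, and all of them are independent. We call these \emph{random observations from $C_1$}. The algorithm may thus even know which code was transmitted.

\begin{theorem}\label{thm:random}
Let $\varepsilon>0$. Suppose that a randomized polynomial-time algorithm, for every list $\cC$, solves MDCD with probability at least $1/\ell+\varepsilon$ on random observations from $C_1$. Then $\NP=\RP$. The same statement holds for MLCD.
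\end{theorem}

The threshold is optimal, since a uniformly random candidate is a solution with probability at least $1/\ell$. We reduce from the following promise problem.\footnote{Our reductions sample bits with rational biases. Fair coins simulate them with exponentially small statistical error, which we ignore.}

\problembox{$q$-Selection}{
\textbf{Input:} Boolean formulas $\psi_1,\dots,\psi_q$, exactly one of which is satisfiable.\par
\textbf{Output:} The index $j^*$ of the satisfiable formula.}

The next lemma is a randomized form of the pruning argument for selective and membership comparable sets~\cite{Sel,Ogi}.

\begin{lemma}\label{lem:select}
Fix $q\ge2$ and $\delta>0$. If a randomized polynomial-time procedure solves $q$-\textsc{Selection} with probability at least $1/q+\delta$, then $\NP=\RP$.
\end{lemma}

\begin{IEEEproof}
Given a formula $\varphi$ with $s$ variables, maintain a pool of formulas that initially holds only $\varphi$. For each variable in turn, replace every member by its two restrictions. Then, while the pool has at least $q$ members, run the procedure repeatedly on $q$ of them and delete one that is named least often. At the end, accept if some member is the constant true.

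An unsatisfiable $\varphi$ is never accepted. A deletion can remove the last satisfiable member only if the promise holds for the chosen $q$ formulas and the right answer has frequency at most $1/q$. There are at most $2qs$ deletions. By Hoeffding's inequality, $O(s)$ runs per deletion make the total probability of this event less than $1/2$.
\end{IEEEproof}

We now build lists for which the solution on random observations is $C_{j^*}$. For MDCD, repetition makes a distance to a code visible through the noise, and a second gadget supplies the threshold with which it is compared.

\begin{lemma}\label{lem:mdrandom}
An instance of $\ell$-\textsc{Selection} can be mapped in polynomial time to a list for which $C_{j^*}$ is the unique solution of MDCD with probability at least $1-\varepsilon/2$ on random observations from $C_1$.
\end{lemma}

\begin{IEEEproof}
For codes $P,Q$ of the same length, let
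\[
\mu(P,Q)=\mathbb E\,[d(\vv x,Q)-d(\vv x,P)],
\]
where $\vv x$ is a random observation from $P$. This quantity is additive over direct sums. Given a formula $\psi$, we construct $P\neq Q$ of the same length and dimension, with $\mu(P,Q)\le-1$ if $\psi$ is satisfiable and $\mu(P,Q)\ge1$ otherwise. We combine three pairs of codes.

\emph{First pair.} Apply (C) with $\gamma=144/\theta$ and put $\Delta=d(\vv y,B)$. Obtain $P_1$ from $B\cup(\vv y+B)$, and $Q_1$ from $B$, by repeating each coordinate $t$ times. Choose $t=O(\log m)$ so that, with probability at least $1/2$, each of the $m$ groups of copies contains at most $(p+\theta/4)t$ errors. We always have
\[
0\le d(\vv x,Q_1)-d(\vv x,P_1)\le t\Delta,
\]
because $Q_1\subseteq P_1$ and every word of $P_1$ is within distance $t\Delta$ of $Q_1$.

When all groups have few errors, changing the transmitted bit of a group increases the distance to $\vv x$ by at least $\theta t/2$. Independently, with probability $1/2$, the transmitted word lies outside $Q_1$ and so differs from each word of $Q_1$ in at least $\Delta$ groups. Hence
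\[
\theta t\Delta/8\le\mu(P_1,Q_1)\le t\Delta .
\]

\emph{Second pair.} Let $P_2=\{0\}$ and $Q_2=\F$, so that $\mu(P_2,Q_2)=-p$. This pair makes up for $\dim P_1=\dim Q_1+1$.

\emph{Third pair.} Fix $s$ with $\theta^s\le1/8$. Split $3s$ coordinates into three equal groups with parities $\pi_1,\pi_2,\pi_3$. Define $P_3$ by $\pi_2=\pi_3=0$ and $Q_3$ by $\pi_1=\pi_2=\pi_3$. The dimensions are equal.

For a random observation from $P_3$, the three parities are independent. The first is uniform, and each of the others is odd with probability $(1-\theta^s)/2$. The distance to $P_3$ is the number of odd parities among $\pi_2,\pi_3$, so its mean lies in $[7/8,1]$. The distance to $Q_3$ is $0$ if all three parities agree, which has probability at least $1/4$, and it is $1$ otherwise. Therefore $-1\le\mu(P_3,Q_3)\le-1/8$.

Let $(P,Q)$ be the direct sum of the first pair, the second pair, and $16tw$ copies of the third. If $\psi$ is satisfiable, then $\mu(P,Q)\le tw-2tw\le-1$. Otherwise $\mu(P,Q)\ge18tw-1-16tw\ge1$.

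Construct such a pair $(P^{(j)},Q^{(j)})$, of length $n_j$, from each of $\psi_2,\dots,\psi_\ell$. The formula $\psi_1$ is not used. Let $C_1$ be the direct sum of $K$ copies of every $P^{(j)}$. Obtain $C_j$ from $C_1$ by replacing the copies of $P^{(j)}$ with copies of $Q^{(j)}$. Then $\sum_i[d(\vv x_i,C_j)-d(\vv x_i,C_1)]$ is a sum of $NK$ independent variables with mean $\mu(P^{(j)},Q^{(j)})$ and absolute value at most $n_j$.

Take $K\ge2\ell\max_jn_j^2/\varepsilon$. By Chebyshev's inequality, all $\ell-1$ sums have the signs of their means with probability at least $1-\varepsilon/2$. If $j^*=1$, they are then all positive. Otherwise the sum for $j^*$ is negative and the others are positive.
\end{IEEEproof}

For MLCD we work with the dual codes. We arrange that a light dual word slightly lowers the likelihood of almost every observation.

\begin{lemma}\label{lem:mlrandom}
An instance of $\ell$-\textsc{Selection} can be mapped in randomized polynomial time to a list for which $C_{j^*}$ is the unique solution of MLCD with probability at least $1-\varepsilon/2$, over the list and over random observations from any one candidate.
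\end{lemma}

\begin{IEEEproof}
Apply (B) to $\psi_2,\dots,\psi_\ell$. After repeating coordinates to equalize the thresholds, we have codes $B_2,\dots,B_\ell$ and one integer $w$ such that $B_i$ has a nonzero word of weight at most $w$ exactly when $\psi_i$ is satisfiable. Let $D=B_2\oplus\dots\oplus B_\ell\oplus\F$, and let $m$ be its length.

For each $j\le\ell$, assign costs to the coordinates of $D$. A coordinate of $B_i$ costs $3$ if $i\ne j$, and $3w+3$ if $i=j$. The last coordinate costs $3w+2$ if $j=1$, and $3w+1$ otherwise. Let $\kappa_j$ be the least cost of the support of a nonzero word. If $j^*=1$, then $\kappa_1=3w+2$ and the other $\kappa_j$ equal $3w+1$. If $j^*\ne1$, then $\kappa_{j^*}=3w+1$ and the others are at most $3w$. In both cases $\kappa_{j^*}$ is strictly the largest.

Next we use the isolation technique of~\cite{MVV}. Take an integer $K\ge4\ell m/\varepsilon$ and independent uniform $\rho_1,\dots,\rho_m\in\{1,\dots,K\}$. Obtain $D_j$ from $D$ by repeating coordinate $a$ exactly $mK\cdot\mathrm{cost}_j(a)+\rho_a$ times. Pad with zeros so that the $D_j$ have the same length and disjoint supports. The minimum distance $\delta_j$ of $D_j$ satisfies $mK\kappa_j<\delta_j\le mK(\kappa_j+1)$, so $\delta_{j^*}$ is strictly the largest.

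Given the other random choices, at most one value of $\rho_a$ produces a tie between the lightest nonzero words that use coordinate $a$ and the lightest ones that avoid it. Thus, except with probability $\ell m/K\le\varepsilon/4$, each $D_j$ has a unique word $\vv h_j$ of weight $\delta_j$. Assume that this is the case.

Choose the least $r\ge1$ for which $\zeta=\theta^{2^{r-1}}$ satisfies
\[
2^{rm}\zeta\le1/4,\qquad \ell N(2^{-r}+\zeta)\le\varepsilon/4 .
\]
Then $2^r=O(m^2)$. Encode a tuple $(\vv c_1,\dots,\vv c_r)\in D_j^r$ by concatenating all $2^r$ linear combinations of its entries. This map is linear and injective, and we define $C_j^\perp$ to be its image. The codes $C_j$ form a list.

The weight of an encoded tuple is $2^{r-1}$ times the size of the union of the supports of its entries. The tuples with entries in $\{\vv0,\vv h_j\}$ give an $r$-dimensional subcode $Z_j$, whose nonzero words $\vv h$ satisfy $\theta^{|\vv h|}=\zeta^{\delta_j}$. The at most $2^{rm}$ words outside $Z_j$ satisfy $\theta^{|\vv h|}\le\zeta^{\delta_j+1}$.

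If $\vv x$ is not orthogonal to $Z_j$, the signs $(-1)^{\langle\vv h,\vv x\rangle}$ of the nonzero $\vv h\in Z_j$ add up to $-1$. By \eqref{eq:fourier}, up to a positive factor that does not depend on $j$, the value $f(\vv x,C_j)$ is then
\[
1-\zeta^{\delta_j}(1+\xi_j),\qquad|\xi_j|\le1/4 .
\]
Since $\zeta\le1/4$, a larger $\delta_j$ gives a strictly larger value.

Finally, for any transmitted word, the noise ensures that $|\mathbb E(-1)^{\langle\vv h,\vv x\rangle}|\le\theta^{|\vv h|}$. Averaging over $\vv h\in Z_j$ gives $\Pr[\vv x\perp Z_j]\le2^{-r}+\zeta$. So, except with probability $\varepsilon/4$, the code $C_{j^*}$ has the strictly largest likelihood for each of the $N$ observations.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:random}]
Given an instance of $\ell$-\textsc{Selection}, construct the list of Lemma~\ref{lem:mdrandom} or Lemma~\ref{lem:mlrandom}, sample random observations from $C_1$, and run the algorithm. It returns $C_{j^*}$ with probability at least $1/\ell+\varepsilon/2$. Lemma~\ref{lem:select} gives $\NP=\RP$.
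\end{IEEEproof}

\section{The Error Exponent of Polynomial-Time Detection}\label{sec:exponent}

A receiver ultimately wants the transmitted code, and it is free to use any rule to find it. In this section we bound the reliability of all efficient rules.

We say that a list has a \emph{core} $S$ if $C_j=S\cup(\vv z_j+S)$ for a code $S$ and $\ell$ distinct cosets $\vv z_j+S\ne S$. The three-code lists in the reduction of~\cite{BF} have this form. The transmitter picks a uniform index $J$ and sends $N$ independent uniform codewords of $C_J$ over BSC$(p)$. A \emph{detector} receives the list and the observations and returns a candidate.

If all $N$ codewords lie in $S$, the observations carry no information about $J$. Otherwise the codewords determine $J$. We let $\Pe$ be the error probability \emph{conditioned on this second event}. The unconditional error probability of any detector is
\begin{equation}\label{eq:floor}
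2^{-N}(1-1/\ell)+(1-2^{-N})\Pe .
\end{equation}
Thus $\Pe$ accounts for all of the error that depends on the detector. The MLCD rule minimizes \eqref{eq:floor}, however it breaks ties, so it also minimizes $\Pe$.

Let $h_2$ be the binary entropy and $\KL$ the binary divergence. The random coding exponent of the channel~\cite{CK} is
\[
\Er(R)=\min_{0\le\omega\le1/2}\bigl\{\KL(\omega\|p)+[1-h_2(\omega)-R]^+\bigr\},
\]
and it is positive for $R<1-h_2(p)$. We call a list of length $n$ \emph{$(R,\varepsilon)$-reliable} if it has a core, its rate lies in $[R-\varepsilon,R]$, and both the MDCD rule and the MLCD rule have $\Pe\le2^{-n(\Er(R)-\varepsilon)}$ however ties are broken.

\begin{theorem}\label{thm:exponent}
Fix a rational $R$ with $0<R<1-h_2(p)$, and fix $\varepsilon\in(0,1)$. Unless $\NP=\RP$, no randomized polynomial-time detector has $\Pe\le2^{-n^{\varepsilon}}$ on all $(R,\varepsilon)$-reliable lists of all sufficiently large lengths $n$.
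\end{theorem}

We reduce from $2$-\textsc{Selection} by Algorithm~\ref{alg:select}, in which the two formulas have different roles. The unsatisfiable formula keeps the candidates far apart, so the detector's guarantee applies. The satisfiable formula places our observations within $o(n^\varepsilon)$ bit flips of true channel outputs from $C_{j^*}$. A detector with error $2^{-n^\varepsilon}$ has to tolerate such a perturbation.

We first give the two instances of (D) a common length, using the product construction of~\cite{ABSS}.

\begin{lemma}\label{lem:common}
Fix a rational $\eta\in(0,1)$ and a constant $m_0$. From $\psi_1,\psi_2$ one can compute in polynomial time two triples $(B_j,\vv y_j,w_j)$ of a common length $m\ge m_0$, with $w_j\ge1$, such that the following holds for $\gamma=\lfloor m^{1-\eta}\rfloor$. If $\psi_j$ is satisfiable, then $d(\vv y_j,B_j)\le w_j$. Otherwise $d(\vv y_j,B_j)\ge\gamma w_j$.
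\end{lemma}

\begin{IEEEproof}
The distance $d(\vv y,B)$ is the minimum weight of the coset $\vv y+B$. Define the product of $\vv y+B$ and $\vv y'+B'$ as the set of matrices $\vv v^T\vv y'+\vv M$, where $\vv v\in\vv y+B$ and all rows of $\vv M$ lie in $B'$. This is again a coset of a code. Each row indexed by the support of $\vv v$ lies in $\vv y'+B'$, and the product contains $\vv v^T\vv v'$ for all $\vv v'\in\vv y'+B'$. Hence lengths and minimum weights both multiply.

Apply (D) with $\eta/2$ in place of $\eta$, obtaining lengths $m_1,m_2\ge2$. Choose a polynomially bounded $m\ge\max\{m_0,(m_1m_2)^{2/\eta}\}$. Let $t_j$ be the largest integer with $m_j^{t_j}\le m$. Raise the $j$th coset and its threshold to the power $t_j$, and pad the coset with zeros to length $m$. Since $m_j^{t_j}\ge m^{1-\eta/2}$, the gap is at least $m^{(1-\eta/2)^2}\ge m^{1-\eta}$.
\end{IEEEproof}

From now on, fix a rational $\eta\in(0,\varepsilon/2]$ and let $m_0$ be large enough for all the asymptotic estimates below. Algorithm~\ref{alg:select} multiplies the two cosets by sparse random matrices. Such maps keep light vectors light and make heavy vectors almost uniform, as in~\cite{KOR,BLVW}.

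\begin{algorithm}[t]
\KwData{Formulas $\psi_1,\psi_2$.}
\KwResult{An index in $\{1,2\}$.}
Compute $m$, $\gamma$, and $(B_j,\vv y_j,w_j)$ by Lemma~\ref{lem:common}\;
Set $n=m\lceil\log m\rceil$ and $L=\lceil\log n\rceil$\;
Fix any code $U\subseteq\F^n$ of dimension $\lfloor Rn\rfloor-2m-1$\;
For $j=1,2$, draw an $m\times n$ matrix $\vv A_j$ with independent Bernoulli$(L/(\gamma w_j))$ entries\;
Draw $\vv r,\vv z_3,\dots,\vv z_\ell$ uniformly from $\F^n$\;
Set $\vv z_1=\vv r+\vv y_1\vv A_1$ and $\vv z_2=\vv r+\vv y_2\vv A_2$\;
Set $S=U+B_1\vv A_1+B_2\vv A_2$ and $C_j=S\cup(\vv z_j+S)$\;
If $C_1,\dots,C_\ell$ do not form a list, return $1$\;
For $i\le N$, set $\vv x_i=\vv r+\vv s_i+\vv e_i$, with $\vv s_i$ uniform in $S$ and $\vv e_i$ BSC$(p)$ noise\;
Run $\mathcal A$ on the list and $\vv x_1,\dots,\vv x_N$\;
Return $2$ if $\mathcal A$ returns $C_2$, and return $1$ otherwise\;
\caption{Solving $2$-\textsc{Selection} with a detector $\mathcal A$. Each draw uses fresh randomness.}\label{alg:select}
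\end{algorithm}

\begin{lemma}\label{lem:reliable}
If at least one of $\psi_1,\psi_2$ is unsatisfiable, then Algorithm~\ref{alg:select} constructs an $(R,\varepsilon)$-reliable list with core $S$ with probability at least $9/10$.
\end{lemma}

\begin{IEEEproof}
Call a random vector in $\F^n$ \emph{spread} if it takes each value with probability at most $2^{1-n}$. Adding an independent vector preserves this property. If $|\vv v|\ge\gamma w_j$, the coordinates of $\vv v\vv A_j$ are independent and have bias
\[
\bigl(1-2L/(\gamma w_j)\bigr)^{|\vv v|}\le e^{-2L}\le n^{-2}.
\]
Since $(1+n^{-2})^n\le2$, the vector $\vv v\vv A_j$ is spread.

Put $\vv z_0=\vv0$ and $V=\bigcup_{0\le i<j\le\ell}(\vv z_i+\vv z_j+S)$. This set consists of the at most $\ell^22^{Rn}$ random vectors
\[
\vv z_i+\vv z_j+\vv u+\vv b_1\vv A_1+\vv b_2\vv A_2,
\]
indexed by $i<j$, $\vv u\in U$, $\vv b_1\in B_1$, and $\vv b_2\in B_2$. Each of them is spread. If $j\ge3$, it contains the independent uniform summand $\vv z_j$. If $i=0$ and $j\le2$, it contains $\vv r$. If $(i,j)=(1,2)$, it equals
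\[
\vv u+(\vv y_1+\vv b_1)\vv A_1+(\vv y_2+\vv b_2)\vv A_2,
\]
and the term that belongs to an unsatisfiable formula is spread and independent of the others.

Call a noise vector $\vv e$ \emph{bad} if $|\vv e+\vv v|\le|\vv e|$ for some $\vv v\in V$. Let $\beta$ be the probability of bad noise, as a function of $V$. For $\omega\le1/2$, a Hamming ball of radius $\omega n$ has at most $2^{nh_2(\omega)}$ points. A fixed $\vv e$ of weight $\omega n$ is therefore bad with probability at most
\[
\min\{1,\,2\ell^2\,2^{-n(1-h_2(\omega)-R)}\}.
\]
The noise has weight $\omega n$ with probability at most $2^{-n\KL(\omega\|p)}$. It has weight above $n/2$ with probability at most $2^{-n\KL(1/2\|p)}\le2^{-n\Er(R)}$. Summing over the weights gives $\mathbb E\beta\le2\ell^2(n+1)2^{-n\Er(R)}$. By Markov's inequality, with probability at least $9/10$,
\begin{equation}\label{eq:beta}
\beta\le20\ell^2(n+1)2^{-n\Er(R)} .
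\end{equation}

Assume \eqref{eq:beta}. Then $\beta<1$, so $\vv0\notin V$ and the codes form a list with core $S$. Their dimension lies between $\lfloor Rn\rfloor-2m$ and $\lfloor Rn\rfloor$, so their rate lies in $[R-\varepsilon,R]$.

Consider an observation $\vv x=\vv c+\vv e$ with $\vv c\in C_J$ and $\vv e$ not bad. If $\vv c\in S$, all words in the cosets $\vv z_1+S,\dots,\vv z_\ell+S$ are farther from $\vv x$ than $\vv c$ is. Every candidate then has the same distance $d(\vv x,S)$. If $\vv c\notin S$, each word of each $C_j$ with $j\ne J$ differs from $\vv c$ by an element of $V$, so $d(\vv x,C_J)\le|\vv e|<d(\vv x,C_j)$.

Thus $C_J$ is the unique solution of MDCD if some codeword lies outside $S$ and no noise vector is bad. The MDCD rule has $\Pe\le N\beta\le2^{-n(\Er(R)-\varepsilon)}$. By \eqref{eq:floor}, the MLCD rule does at least as well.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:exponent}]
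Suppose that a detector $\mathcal A$ has the stated guarantee, and run Algorithm~\ref{alg:select} on an instance whose satisfiable formula is $\psi_j$. The running time is polynomial.

Fix $\vv b\in B_j$ with $|\vv y_j+\vv b|\le w_j$, and put $\vv g=(\vv y_j+\vv b)\vv A_j$. Then $\mathbb E|\vv g|\le nL/\gamma$. By Markov's inequality and Lemma~\ref{lem:reliable}, with probability at least $8/10$ the list is reliable and
\[
|\vv g|\le10nL/\gamma=O(m^{\eta}\log^2m)=o(n^\varepsilon).
\]
Fix any such outcome of $\vv A_1,\vv A_2,\vv r,\vv z_3,\dots,\vv z_\ell$.

Since $\vv r=\vv z_j+\vv b\vv A_j+\vv g$ and $\vv b\vv A_j\in S$, we can write
\[
\vv x_i=\vv c_i+(\vv e_i+\vv g),
\]
where the $\vv c_i$ are independent and uniform in $\vv z_j+S$. Adding $\vv g$ increases the probability of any noise pattern by a factor of at most $\alpha^{-|\vv g|}$.

In a true transmission, the event that $J=j$ and all $N$ codewords lie in $\vv z_j+S$ has probability $1/(\ell2^N)$. It is contained in the event on which $\Pe$ is conditioned. Given this smaller event, $\mathcal A$ therefore errs with probability at most $\ell2^N\Pe$. On our observations, it fails to return $C_j$ with probability at most
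\[
\alpha^{-N|\vv g|}\,\ell\,2^N\,2^{-n^\varepsilon}\le1/10 .
\]
So Algorithm~\ref{alg:select} is correct with probability at least $7/10$, and Lemma~\ref{lem:select} gives $\NP=\RP$.
\end{IEEEproof}

The classical result (C) already suffices for the version of Theorem~\ref{thm:exponent} with $2^{-\varepsilon n}$ in place of $2^{-n^\varepsilon}$. Take a constant $L$ with $\log(1+e^{-2L})\le\varepsilon/2$, and a constant $\gamma\ge2L$ with $10NL\log(1/\alpha)\le\varepsilon\gamma/2$. Padding with zeros replaces Lemma~\ref{lem:common}, the exponent in \eqref{eq:beta} drops by at most $\varepsilon/2$, and $\alpha^{-N|\vv g|}\le2^{\varepsilon n/2}$.

\section{Relation to Earlier Hardness Results}\label{sec:related}

The reduction of~\cite{BF} solves minimum distance decoding~\cite{BMT} by a sequence of adaptive calls to an MDCD solver on smaller and smaller subcodes. Its conclusion follows from Theorem~\ref{thm:exact}, whose reduction makes one call on a list that is known in advance. Valembois~\cite{Val} considers the different problem in which every code of a given dimension is a candidate.

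Comparisons of coset probabilities also arise in degenerate quantum decoding. That problem is \#P-hard for general stabilizer codes~\cite{IP}, and for surface codes with noise that varies from qubit to qubit~\cite{FM}. These are the closest results that we know to Lemma~\ref{lem:cycle}, where the code and the channel are both fixed and the received words carry the whole instance.

Hardness results for approximate decoding~\cite{ABSS,Gao} and for bounded distance decoding~\cite{KL} concern adversarial errors. We use the former as black boxes to obtain statements about channel noise. On the algorithmic side, the detector of~\cite{SKY} comes with an error analysis on the BSC. It calls a bounded distance decoder for each candidate, so it does not conflict with Theorem~\ref{thm:exponent}.

\section{Open Problems}\label{sec:open}

\subsection{Fixed Codes Together with Random Observations}
Theorem~\ref{thm:exact} uses adversarial observations, while Theorems~\ref{thm:random} and~\ref{thm:exponent} use lists that depend on the input. We have not shown hardness with both restrictions at once. We also do not know whether MLCD remains PP-hard on random observations.

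\subsection{Candidates with Small Intersections}
The candidates in Theorem~\ref{thm:exponent} share half of their codewords, which is why the theorem concerns the conditional error. A similar separation for the unconditional error would need candidates that share only an exponentially small fraction of their codewords. Our reduction does not provide this.

\section{Conclusion}
For every constant number $\ell\ge2$ of candidates and $N\ge1$ of observations, MDCD is $\Theta_2^p$-complete and MLCD on a BSC with fixed rational $p\in(0,1/2)$ is PP-complete, already for fixed LDPC codes. For worst-case codes and assuming $\NP\ne\RP$, the difficulty persists when the observations come from the channel. Efficient algorithms then gain no constant advantage over guessing on either problem, and efficient detectors cannot guarantee a positive exponent for the conditional error probability.

\end{document}
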